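# Production Planning with Economies and Diseconomies of Scale: Algorithms and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** One product is to be made in integer amounts to meet known demands, under a production cost function that is the same in every period. Costs are piecewise linear and explicitly given. We determine the complexity of this problem for every fixed *shape* of the production cost, that is, every arrangement of convex ranges separated by concave ones. With convex storage costs, the problem is polynomially solvable if there are at most two convex ranges or if all of them are single points. For every other shape it is *NP*-hard, even with one constant linear storage cost. The algorithm for two ranges permits time-dependent storage costs, backlogging and inventory bounds. It rests on a structural result: if the production cost is convex apart from one break and the storage costs are convex, then the value function over $n$ periods has at most $1+n(n+1)/2$ convex pieces. The classification is also completed for arbitrary storage costs and for unequal production costs with common ranges.

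(LOT SIZING; NONCONVEX COSTS; DYNAMIC PROGRAMMING; COMPUTATIONAL COMPLEXITY)

## 1. Introduction

A plant must meet known demands for one product during $n$ periods, at least total cost of production and storage. The classical algorithms assume that marginal production costs either fall throughout [4], [18] or rise throughout [17]. In many plants they do both. A set-up is spread over a growing lot, congestion then sets in, and a second shift or a quantity discount may start the cycle again.

Florian, Lenstra and Rinnooy Kan [5] proved that adding set-up costs to convex production costs makes the problem *NP*-hard. Their reduction keeps demand constant and gives each period its own cost function. A plant with a fixed technology and fluctuating demand is in the opposite position. We ask which technologies admit efficient planning in that case.

We describe a cost function by its *shape*. Its domain is divided into convex ranges, separated by gaps on which the function is concave. Reading from left to right, we write P for a range that is a single point and V for a general convex range. Some examples are:

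- V: a convex cost;
- PP: a concave cost with a capacity limit;
- PV: a set-up cost plus a convex cost, or any cost whose marginal cost first falls and then rises;
- VV: a convex cost interrupted by one discount or one region of increasing returns;
- PVV: a set-up cost and two shifts, each with a convex cost.

Shapes without a V are well understood. Swoveland [13] described the optimal plans, Koca, Yaman and Aktürk [9] gave a polynomial algorithm for any fixed number of common breakpoints, and Papadopoulos [11] reduced its running time. Mehiri, Absi and Suzanne [10] obtain polynomial algorithms for concave costs when the production bounds generate few distinct sums. These methods enumerate cumulative production levels. A general convex range has arbitrarily many breakpoints and may generate exponentially many such levels.

For mixed shapes, pseudopolynomial algorithms [5], [12] and approximation schemes [16] are available. Kian, Gürler and Berk [8] study set-up costs combined with convex costs, and turn to heuristics when the set-up costs are positive. Teksan and Geunes [14] solve two special cases of a related procurement model. We know of no published classification of the mixed shapes.

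In §2 we show that every shape with at least three letters, one of them a V, is *NP*-hard, even when nothing but demand varies over time. We also show that PV, VP and VV are *NP*-hard if the production costs may differ between periods or if the storage costs are arbitrary.

In §3 we treat equal production costs that are convex apart from one break, together with convex storage costs. There are $2^n$ ways to assign the periods to the two sides of the break. We prove that $O(n^2)$ of them suffice for all values of total production, and we find them in polynomial time.

In §4 we admit a concave region between the two convex ranges, and we settle the remaining shapes by known techniques.

Together these results give the classification in Table 1, which is our main theorem. Its second and third rows are the contribution of this paper. The first row is essentially known.

**TABLE 1.** *Complexity for Each Fixed Shape, with Explicit Piecewise Linear Costs*

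| shape | equal production costs, unit storage costs | equal production costs, convex storage costs | equal production costs, arbitrary storage costs | unequal production costs with common ranges, unit storage costs |
|---|---|---|---|---|
| V, or P's only | * (4) | * (4) | * (4) | * (4) |
| PV, VP, VV | * (3, 4) | * (3, 4) | † (2) | † (2) |
| three or more letters, including a V | † (2) | † (2) | † (2) | † (2) |

\* polynomial algorithm; † *NP*-hard; (x) proved in §x. "Arbitrary" storage costs need be neither convex nor monotone.

## 2. General Case

Period $i$ has an integer demand $r_i\ge0$ and an integer production amount $x_i$ with $0\le x_i\le c$. As in [5], we write $R_i=r_1+\dots+r_i$, $X_i=x_1+\dots+x_i$ and $I_i=X_i-R_i$. We call $X_i$ the *level* at time $i$, and a positive $x_i$ a *lot*. The problem is to minimize

$$\sum_{i=1}^n\bigl(p_i(x_i)+h_i(I_i)\bigr)\quad\text{subject to } I_n=0. \tag{1}$$

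Each $h_i$ is finite on an interval and infinite elsewhere, which expresses any bounds on inventory or backlog. We may take it to be infinite unless $0\le X_i\le R_n$. By *unit storage costs* we mean $h_i(I)=I$ with backlogging forbidden. Production costs are *equal* if $p_i=p$ for all $i$.

Unless stated otherwise, a cost function is given by its integer breakpoints, including the ends of its domain, and its rational values there. It is linear in between. Let $B$ be the total number of breakpoints, counted over all periods.

Monotonicity is not assumed. Adding the same affine function to all $p_i$ changes (1) by a constant, so they can always be made increasing. A unit price that varies with the period can be written as a linear term in the $h_i$. Such prices are therefore covered by the case of equal production costs and convex storage costs.

Let $\omega$ be a word of length $m$ in the letters P and V. The function $p$ has *shape* $\omega$ if there are integers

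$$0=\alpha_1\le\beta_1<\alpha_2\le\beta_2<\dots<\alpha_m\le\beta_m=c$$

such that $p$ is convex on each *range* $[\alpha_j,\beta_j]$, concave on each *gap* $[\beta_j,\alpha_{j+1}]$, and $\alpha_j=\beta_j$ whenever the $j$th letter is P. A range marked V may also be a single point. The word is fixed, while the $\alpha_j$ and $\beta_j$ belong to the input. Unequal production costs are required to share these numbers.

Let $D_k(X)$ be the least cost of periods $1,\dots,k$ given that $X_k=X$. Then

$$D_k(X)=h_k(X-R_k)+\min_x\{D_{k-1}(X-x)+p_k(x)\}, \tag{2}$$

and this recursion solves every problem in Table 1 in pseudopolynomial time [5].

Two identities will be used in the reductions. First, under unit storage costs, (1) equals

$$C+\sum_{i=1}^n\bigl(p_i(x_i)-ix_i\bigr),\qquad C=(n+1)R_n-\sum_{i=1}^nR_i. \tag{3}$$

Second, an instance with all $r_i\le c$ has a *reflection*, defined by

$$\bar r_i=c-r_{n+1-i},\qquad \bar p_i(x)=p_{n+1-i}(c-x),\qquad \bar h_i=h_{n-i}\ \ (i<n),\qquad \bar h_n=h_n.$$

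The substitution $\bar x_i=c-x_{n+1-i}$ gives $\bar I_i=I_{n-i}$ and preserves costs. Thus reflection reverses the shape and keeps the optimal value.

**PROPOSITION 1.** *For every shape that has at least three letters and contains a V, the problem with equal production costs and unit storage costs is NP-hard.*

PROOF. We use the following *NP*-complete problem [7].

PARTITION: Given positive integers $a_1,\dots,a_t$ with $t\ge2$, can signs be chosen so that $\sum_g\pm a_g=0$?

We begin with the shapes PPV and PVP. The horizon will consist of $t$ blocks, each needing one lot of fixed size and one lot from the convex range. The two orders of these lots will be equally good, but will call for slightly different amounts.

*Construction.* Put

$$W=\sum_g a_g,\qquad Q=2W,\qquad L=32t^3,\qquad G=256tL,\qquad n=tG.$$

Let $(f,v)=(2L,3L)$ for PPV and $(f,v)=(3L,2L)$ for PVP. For $g=1,\dots,t$, put

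$$T_g=(g-1)G+1,\quad v_g=v+g,\quad s_g=\min\{f,v_g\},\quad l_g=\max\{f,v_g\},\quad y_g^\pm=v_gQ\pm a_g.$$

The *nominal* demands are $s_gQ$, $(l_g-s_g)Q$ and $s_gQ$ in periods $T_g$, $T_g+s_g$ and $T_g+l_g$, respectively, and zero elsewhere. The actual demands are obtained by lowering the very first positive demand by $W$ and raising the very last by $W$. Block $g$ ends in period $T_g+l_g$ and begins immediately after block $g-1$; block 1 begins in period 1.

The three ranges are $\{0\}$, $\{fQ\}$ and $[y_1^-,y_t^+]$. Lots in the last two are called *fixed* and *variable*. Set $p(0)=p(fQ)=p(y_1^-)=0$, and give $p$ the slopes

$$T_g+f/2\ \text{ on }[y_g^-,y_g^+],\qquad T_g+G/2\ \text{ on }[y_g^+,y_{g+1}^-].$$

These slopes increase and are at most $tG$. The variable range has length at most $tQ$, so on it $p$ is convex with values in $[0,t^2GQ]$. At all integers strictly inside the two gaps, set $p=GLQ$. This makes $p$ concave on each gap. The construction takes polynomial time.

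On the variable range, $y_g^-$ is the unique minimizer of $p(y)-T_gy$, and $y_g^+$ is the unique minimizer of $p(y)-(T_g+f)y$. Since $p(y_g^+)-p(y_g^-)=a_g(2T_g+f)$, we have

$$p(y_g^-)-T_gy_g^--(T_g+v_g)fQ=p(y_g^+)-(T_g+f)y_g^+-T_gfQ. \tag{4}$$

Denote this number by $\kappa_g$, and let $K=C+\sum_g\kappa_g$. We show that a plan of cost at most $K$ exists exactly when PARTITION has a solution.

*From signs to a plan.* Consider two schedules for block $g$:

(A) the variable lot in period $T_g$ and the fixed lot in period $T_g+v_g$;

(B) the fixed lot in period $T_g$ and the variable lot in period $T_g+f$.

If each variable lot has its nominal size $v_gQ$, either schedule meets the nominal demands. Suppose instead that the sizes are $v_gQ+z_g$, with $|z_g|\le a_g$ and $\sum_g z_g=0$. The levels then move by at most $W$ and the total is unchanged, so the actual demands are met.

Given a solution of PARTITION, use (A) with size $y_g^-$ for a minus sign, and (B) with size $y_g^+$ for a plus sign. By (3) and (4), this plan costs $K$.

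*A bound on $K$.* The plan that uses (A) and nominal sizes throughout is always feasible. It costs at least $K$, by the minimizing property of $y_g^-$. Its production costs are at most $t^3GQ$. Apart from a buffer of $W$ units, it holds at most $4LQ$ units during at most $4L$ periods of each block. Hence

$$K\le t^3GQ+nW+16tL^2Q\le GLQ/8. \tag{5}$$

*From a plan to signs.* Take a plan of cost at most $K$. All terms of (1) are nonnegative, so by (5) no amount lies strictly inside a gap. For $g<t$, the inventory at the end of block $g$ is held for at least $G-l_g\ge G/2$ periods, and is therefore at most $LQ/4$. From the end of block $t$ onward, there is no inventory and no further production.

It follows that the production in each block differs from $5LQ$ by at most $LQ/4+tQ+W<LQ/2$. One kind of lot lies in $[2LQ,2.1LQ]$ and the other in $[3LQ,3.1LQ]$. Each block therefore contains exactly one fixed lot and one variable lot. Let $y_g$ be the size of the latter.

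We have $|y_g-v_gQ|\le tQ$. Replacing all lots and demands by their nominal values thus changes any inventory by at most $t^2Q+W$. This is less than $(L-t)Q$, which is a lower bound on every positive nominal demand. Consequently, the first lot of block $g$ is made no later than $T_g$. The second is made no later than $T_g+v_g$ if the first is variable, and no later than $T_g+f$ if the first is fixed.

By (4), block $g$ contributes at least $\kappa_g$ to the sum in (3), with equality only if $y_g\in\{y_g^-,y_g^+\}$. Equality must hold in every block. Since $I_n=0$, we have $\sum_g(y_g-v_gQ)=0$, which solves PARTITION.

*Other shapes.* All demands above are at most $c$, so reflection gives the result for VPP. Any other word in the statement has three consecutive letters that include a V. Keep one such V and treat all other letters as P. If $j$ letters precede the triple, take the instance for the triple, add $j$ to every demand, and translate $p$ to the right by $j$. Add single-point ranges at $0,\dots,j-1$ and at as many consecutive integers beyond the capacity as are needed, each with cost $GLQ$. By (5), a plan of cost at most $K$ uses none of them. Q.E.D.

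The next result shows that the mixed shapes with two letters need both equal production costs and a restriction on storage costs.

**PROPOSITION 2.** *For each of the shapes PV, VP and VV, the problem is NP-hard in both of the following cases:*

(a) *unit storage costs, and production costs that differ only by a constant on one range;*

(b) *equal production costs and arbitrary storage costs.*

PROOF. We construct instances of shape PV with all $r_i\le c$. Reflection then covers VP, and VV contains both.

Given integers $0=y_0<y_1<\dots<y_n\le y_{n+1}=c$, let $q$ be the convex function with $q(0)=0$ and slope $i+\frac12$ on $[y_i,y_{i+1}]$. For $i=1,\dots,n$, the function $iy-q(y)$ has the unique maximizer $y_i$. Its maximum $\varphi_i$ is positive and increases with $i$.

(a) It is *NP*-complete to decide whether some of the distinct positive integers $y_1<\dots<y_n$ add up to a given $A\ge y_n$; the reduction from exact cover in [7] produces distinct numbers. Let $c=r_n=A$, and let all other demands be zero. Put $p_i(0)=0$ and $p_i(x)=\varphi_i+q(x)$ for $x>0$. Then $p_i(x)-ix\ge0$, with equality exactly for $x\in\{0,y_i\}$. By (3), a plan of cost at most $C$ exists exactly when the required subset does.

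(b) Given an instance of PARTITION, put $W=\sum_g a_g$, $Q=4W$, $n=2t$ and $c=tQ+W$. Let $y_{2g-1}=gQ-a_g$ and $y_{2g}=gQ+a_g$. The demands are $r_{2g-1}=0$ and $r_{2g}=gQ$, except that $r_2$ is lowered and $r_n$ raised by $W$. With $b=\varphi_n+1$, let $p(0)=0$ and $p(x)=b+q(x)$ for $x>0$.

We modify unit storage costs in two ways. In even periods, inventory may not exceed $2W$. In period $2g-1$, a rebate of $\varphi_{2g}-\varphi_{2g-1}$ is granted if inventory exceeds $2W$.

Since $r_{2g}\ge3W$, each pair of periods $\{2g-1,2g\}$ contains a lot. If it contains just one, the rebate is earned exactly when that lot is in period $2g-1$. The contribution of the pair to (3), net of the rebate, is then at least $b-\varphi_{2g}$. Equality holds exactly when the lot, made in period $i$, has size $y_i$. A pair with two lots contributes at least $2(b-\varphi_{2g})$, which is larger.

A plan of cost at most $C+\sum_g(b-\varphi_{2g})$ therefore produces $gQ\pm a_g$ in pair $g$, and $I_n=0$ yields a solution of PARTITION. Conversely, the plan defined by such a solution has this cost. It is feasible because its inventories in even periods lie in $[0,2W]$. Q.E.D.

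## 3. Convex Costs with One Break

In this section costs may be infinite. A function on the integers is called convex if it is finite on an interval and has nondecreasing differences there. Such a function $f$ satisfies

$$f(u+e)+f(v-e)\le f(u)+f(v)\qquad(0\le e\le v-u). \tag{6}$$

A *one-break problem* is a problem (1) with a set $J$ of periods and an integer $\theta$ such that:

- all periods in $J$ have the same cost function $p$, which is convex on $x\le\theta$ and convex on $x>\theta$;
- every other $p_i$, and every $h_i$, is convex.

No relation between the two parts of $p$ is required. The periods outside $J$ will be needed in §4. We write $H_i(X)=h_i(X-R_i)$.

A period $i\in J$ is *high* if $x_i>\theta$ and *low* otherwise. The set of high periods is the *pattern* of a plan. Let $F_{k,S}(X)$ be the least cost of a plan for periods $1,\dots,k$ with pattern $S$ and final level $X$. This function is convex, because it arises from convex functions by addition and infimal convolution. We have $D_k=\min_SF_{k,S}$, and we shall show that few patterns are needed in this minimum.

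The method is to exchange the tails of two plans. Such exchanges are familiar for shortest paths with Monge costs [2]. Here the break destroys the Monge inequality for a single period, so the exchange must be spread over several periods.

Let $x$ and $x'$ be plans of finite cost for periods $1,\dots,k$, with patterns $S$ and $S'$. For the moment, their initial levels may be any integers. We say that they can be *spliced at time* $\tau$ if there are plans $y$ and $y'$ with these properties:

- $y$ runs from level $X_0$ to level $X'_k$, and its pattern agrees with $S$ up to period $\tau$ and with $S'$ afterwards;
- $y'$ runs from level $X'_0$ to level $X_k$, and its pattern agrees with $S'$ up to period $\tau$ and with $S$ afterwards;
- $y$ and $y'$ together cost no more than $x$ and $x'$.

The two plans are *rigid* if, for all $a\in S\setminus S'$ and $b\in S'\setminus S$, interchanging the amounts of periods $a$ and $b$ lowers the cost of neither plan and raises the cost of at least one.

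**LEMMA.** *In a one-break problem, let $x$ and $x'$ be rigid, and let $a\in S\setminus S'$.*

(i) *Suppose $X_{a-1}\ge X'_{a-1}$. If $S'\setminus S$ contains a period after $a$, or if $X_k=X'_k$, then the plans can be spliced at time $a-1$.*

(ii) *Suppose $X_a\le X'_a$. If $S'\setminus S$ contains a period before $a$, or if $X_0=X'_0$, then the plans can be spliced at time $a$.*

PROOF. The substitution $\bar X_j=-X_{k-j}$ reverses the order of the amounts and leaves the storage costs convex. It preserves rigidity and splicing, since storage costs at times $0$ and $k$ play no part in either. It turns (ii) into (i), so we prove (i).

Let $b$ be the first period after $a$ in $S'\setminus S$, and let $b=k+1$ if there is none. For $a\le j<b$, put

$$\gamma_j=X_j-X'_j-(x_a-x'_a),\qquad \mu_j=\max\Bigl\{0,\min_{a\le i\le j}\gamma_i\Bigr\},$$

and let $\varepsilon=\mu_{b-1}$. The $\mu_j$ are nonincreasing, and $\mu_a=X_{a-1}-X'_{a-1}$. Note that $x_a>x'_a$. If $b=k+1$, then $X_k=X'_k$, so $\gamma_k<0$ and $\varepsilon=0$.

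For $(e,e')=(\varepsilon,0)$ or $(0,\varepsilon)$, define two plans by their levels:

$$(Y_j,Y'_j)=\begin{cases}(X_j,\ X'_j)&(j<a),\\ (X'_j+\mu_j-e,\ \ X_j-\mu_j+e')&(a\le j<b),\\ (X'_j,\ X_j)&(j\ge b).\end{cases}$$

They have the required initial and final levels. In period $a$, and in period $b$ if $b\le k$, their amounts are

$$y_a=x'_a-e,\qquad y'_a=x_a+e',\qquad y_b=x'_b-e',\qquad y'_b=x_b+e. \tag{7}$$

For $a<j<b$ we have $y_j=x'_j-\eta_j$ and $y'_j=x_j+\eta_j$, where $\eta_j=\mu_{j-1}-\mu_j$. If $\eta_j>0$, then $\mu_{j-1}\le\gamma_{j-1}$ and $\mu_j\ge\gamma_j$, so $\eta_j\le x'_j-x_j$. In particular $j\notin S\setminus S'$. Also $j\notin S'\setminus S$, by the choice of $b$. Thus $j\notin J$, or $x_j$ and $x'_j$ lie on the same side of the break. These periods therefore have the required patterns, and by (6) their total production cost does not increase.

For the storage costs we claim that

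$$H_j(Y_j)+H_j(Y'_j)\le H_j(X_j-e)+H_j(X'_j+e')\qquad(a\le j<b). \tag{8}$$

If $\mu_j=0$, then $\varepsilon=0$ and equality holds. Otherwise $\varepsilon\le\mu_j\le\gamma_j<X_j-X'_j$. The levels $Y_j$ and $Y'_j$ then arise by raising $X'_j+e'$ and lowering $X_j-e$ by $\mu_j-\varepsilon$, and (6) applies.

If $\varepsilon=0$, we have a splice. Suppose now that $\varepsilon>0$ and that neither choice of $(e,e')$ gives a splice. Then $b\le k$, and

$$\Gamma:=\min_{a\le j<b}(X_j-X'_j)=\varepsilon+x_a-x'_a>\varepsilon.$$

For integers $0<u,v\le\Gamma$, define

$$\lambda(u)=\sum_{j=a}^{b-1}\frac{H_j(X_j)-H_j(X_j-u)}{u},\qquad \lambda'(v)=\sum_{j=a}^{b-1}\frac{H_j(X'_j+v)-H_j(X'_j)}{v}.$$

All arguments of $H_j$ lie in $[X'_j,X_j]$, so these sums are finite. Comparing each term with the slope of the chord of $H_j$ over that interval gives

$$\lambda'(v)\le\lambda(u)\qquad(0<u,v\le\Gamma). \tag{9}$$

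We choose $u$ as follows.

- If $x'_a-x_b\ge\varepsilon$, take $u=\varepsilon$. By (7), the choice $(\varepsilon,0)$ moves the two low amounts $x_b$ and $x'_a$ as in (6). It respects the patterns and, since $p_a=p_b$, does not raise production costs. It is not a splice, so (8) forces $\lambda(u)<0$.
- Otherwise take $u=x_a-x_b$, so that $0<u<\Gamma$. Interchanging $x_a$ and $x_b$ changes the cost of $x$ by $-u\lambda(u)$. Hence $\lambda(u)\le0$.

We choose $v$ in the same manner.

- If $x'_b-x_a\ge\varepsilon$, take $v=\varepsilon$. The choice $(0,\varepsilon)$ moves the two high amounts $x_a$ and $x'_b$ as in (6). It is not a splice, so (8) forces $\lambda'(v)>0$.
- Otherwise take $v=x'_b-x'_a$, so that $0<v<\Gamma$. Interchanging $x'_a$ and $x'_b$ changes the cost of $x'$ by $v\lambda'(v)$. Hence $\lambda'(v)\ge0$.

Thus $\lambda(u)\le0\le\lambda'(v)$. If the first alternative was used for $u$ or for $v$, one of these inequalities is strict. If the second was used for both, one is strict by rigidity. This contradicts (9). Q.E.D.

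We return to plans with $X_0=0$. For a pattern $S$, define

$$w(S)=\sum_{i\in S}2^i,\qquad \sigma(S)=\sum_{i\in S}i.$$

If $D_k(X)$ is finite, let $S_k(X)$ be the pattern of least *weight* $w$ among the optimal plans ending at $X$.

**PROPOSITION 3.** *In a one-break problem, let $X<X'$ be levels at which $D_k$ is finite. Then either $S_k(X)=S_k(X')$ or $\sigma(S_k(X))<\sigma(S_k(X'))$. Consequently, the domain of $D_k$ can be partitioned into at most $1+k(k+1)/2$ intervals, on each of which $S_k$ is constant and $D_k$ is convex.*

PROOF. Let $S=S_k(X)$ and $S'=S_k(X')$ be different, and let $x$ and $x'$ be optimal plans with these patterns. They are rigid. Indeed, an interchange keeps the final level, so it cannot lower the cost. In one of the two plans it lowers the weight, and there it must raise the cost.

Let $d_1<\dots<d_s$ be the periods in which $S$ and $S'$ differ. We first show that

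$$\text{the plans cannot be spliced at any time }\tau\ge d_1. \tag{10}$$

In a splice, $y$ would be optimal for $X'$ and $y'$ for $X$. Their patterns would have weights at least $w(S')$ and $w(S)$, with total $w(S)+w(S')$. So $y$ would have pattern $S'$, although its pattern agrees with $S$ in period $d_1$. This proves (10).

Say that the plan which is high in period $d_\nu$ *owns* that period, and that a plan *leads* when its level is strictly the greater. By part (ii) of the Lemma and (10), the owner of $d_\nu$ leads at time $d_\nu$.

The owner keeps the lead until time $d_{\nu+1}-1$, or until time $k$ if $\nu=s$. To see this, suppose for instance that $X_{j-1}>X'_{j-1}$ and $X_j\le X'_j$ in a period $j>d_1$ where the patterns agree. The amounts $X'_j-X_{j-1}$ and $X_j-X'_{j-1}$ lie between $x_j$ and $x'_j$ and have the same sum. Using them in period $j$ and exchanging the tails gives a splice by (6), contrary to (10).

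Since $X<X'$, it follows that $x'$ owns $d_s$.

Suppose that $x$ owns both $d_\nu$ and $d_{\nu+1}$. Then $x$ leads at time $d_{\nu+1}-1$, and $S'\setminus S$ contains the later period $d_s$. Part (i) of the Lemma gives a splice at time $d_{\nu+1}-1\ge d_1$, again contrary to (10).

Thus, in the list $d_1,\dots,d_s$, every member of $S$ is immediately followed by a member of $S'$. This implies $\sigma(S)<\sigma(S')$.

Since $0\le\sigma\le k(k+1)/2$, at most $1+k(k+1)/2$ patterns occur. If $S$ occurs at two levels, then $F_{k,S}$ is finite between them, and the monotonicity just proved shows that $S_k=S$ there. On that interval $D_k=F_{k,S}$, which is convex. Q.E.D.

In stating running times we assume $R_n\ge2$.

**PROPOSITION 4.** *A one-break problem can be solved by $O(n^3\log R_n)$ evaluations of the functions $F_{k,S}$ and a polynomial amount of other work. It is therefore solvable in time polynomial in $n$ and $\log R_n$, even if the convex functions are given only by their domains and unit-time evaluation routines. For explicit piecewise linear costs, $O(n^3(B+\log B\log R_n))$ arithmetic operations suffice.*

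PROOF. For $k=1,\dots,n$ we compute the list of patterns $S_k(X)$, starting with the empty pattern at $k=0$. Costs and weights are additive over periods. Hence deleting period $k$ from an optimal plan of least weight leaves an optimal plan of least weight for its own final level. Every $S_k(X)$ is therefore of the form $S$ or, if $k\in J$, $S\cup\{k\}$, with $S$ in the previous list. This gives $O(n^2)$ candidates, which we sort by $\sigma$.

The domain of a candidate's function is an interval. It is found by adding the relevant production interval to the previous domain and intersecting the result with the domain of $H_k$. The union of these intervals is the domain of $D_k$.

We determine $S_k$ at the first and last points of this domain by evaluating all candidates and breaking ties by weight. We then use the bisection method for monotone minimizers (cf. [1]). Suppose $S_k$ is known at two points.

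- If the two patterns coincide, or if no domain point lies between the two points, no new pattern occurs there.
- Otherwise take the median domain point between them. By Proposition 3, its pattern lies between the two known patterns in the sorted list, ends included. Evaluate those candidates and continue with both halves.

The recursion has depth $O(\log R_n)$. At any depth, each sublist searched has at least two members, and different sublists overlap only at their ends. So each depth takes $O(n^2)$ evaluations. Finally, we evaluate the last list at $R_n$ and solve the convex problem for the best pattern. If all these values are infinite, the problem is infeasible.

An evaluation is an integer network flow problem with separable convex costs, $O(n)$ arcs and flows bounded by $R_n$. Given evaluation routines, such a problem can be solved exactly in time polynomial in the number of arcs and the logarithm of the flow bound [6].

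For explicit costs, we store each candidate's function instead. It has $O(B)$ breakpoints. It is obtained from its predecessor in $O(B)$ operations, by merging slope lists and adding $H_k$. An evaluation then takes $O(\log B)$ operations, as does locating a median point. Q.E.D.

Some variation of costs over time is harmless. The following condition holds, for example, for a common convex cost with nonincreasing set-up costs, nonincreasing unit prices and nondecreasing capacities. With linear costs, this is a class solved by Bitran and Yanasse [3].

**PROPOSITION 5.** *Let the $p_i$ with $i\in J$ be allowed to differ, each being convex on both sides of the common break. Suppose that every $h_i$ is convex and nondecreasing on its domain, and that*

$$p_a(u)+p_b(v)\le p_a(v)+p_b(u)\qquad(a<b\text{ in }J,\ u<v). \tag{11}$$

*Then Propositions 3 and 4 remain valid, with the weight $w(S)=\sum_{i\in S}2^{n-i}$.*

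PROOF. It suffices to prove the conclusions of the Lemma for optimal plans of least weight. Rigidity and equality of costs were used only in the case $\varepsilon>0$.

In part (i), we now have $\lambda\ge0$. Suppose $x'_a-x_b\ge\varepsilon$. The function $e\mapsto p_a(x'_a-e)+p_b(x_b+e)$ is convex on $[0,x'_a-x_b]$, and by (11) it is no larger at the right end than at the left. So $(\varepsilon,0)$ gives a splice. Otherwise $x_a-x_b<\Gamma$. Interchanging $x_a$ and $x_b$ then lowers the weight without raising the cost, which is impossible.

In part (ii), reversal of time makes the storage costs nonincreasing, so $\lambda'\le0$. It also exchanges the roles of earlier and later periods in (11) and in the weights. The same argument then applies to the choice $(0,\varepsilon)$ and to the interchange in $x'$. Q.E.D.

## 4. Costs with Concave Parts

We return to the explicit costs of §2. Call time $i$ an *anchor* of a plan if $i\in\{0,n\}$ or if $I_i$ is a breakpoint of $h_i$. The anchors divide a plan into *subplans*. Call a period *fractional* if its amount lies strictly inside a gap.

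We use a principle that goes back to [4] and [13]: *some optimal plan has at most one fractional period in each subplan.* To verify it, take the lexicographically smallest optimal plan, and suppose that $a<b$ are fractional periods of one subplan. One unit can be moved from $a$ to $b$, or from $b$ to $a$. The storage costs involved are linear and the production costs are concave, so the two new plans cost on average no more than the old one. Both are therefore optimal, and one is lexicographically smaller, a contradiction.

**PROPOSITION 6.** *For every shape with two letters, the problem with equal production costs and convex storage costs is solvable in polynomial time.*

PROOF. There are at most $B+2$ possible pairs consisting of an anchor time and its level. Make them the nodes of an acyclic network. For two nodes with times $l<l'$, consider the subplans that join them and have at most one fractional period.

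For subplans without a fractional period, put $\theta=\beta_1$ and make $p$ infinite strictly inside the gap. After a translation of levels, this is a one-break problem on periods $l+1,\dots,l'$.

For the other subplans, enumerate the fractional period $f$ and a linear piece of $p$ containing its amount. Restrict $p_f$ to that piece, leave $f$ out of $J$, and treat the remaining periods as before. This too is a one-break problem.

By Proposition 4, the best of these at most $B+1$ solutions can be found in polynomial time. Take its cost as the length of the arc between the two nodes. Every path of finite length from $(0,0)$ to $(n,R_n)$ represents a feasible plan of that cost. By the principle above, some path represents an optimal plan. A shortest path computation finishes the algorithm. Q.E.D.

The first row of Table 1 follows from standard arguments, which we include for completeness.

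**PROPOSITION 7.** *For the shape V, and for each fixed shape without a V, the problem is solvable in polynomial time, even with arbitrary storage costs and unequal production costs with common ranges.*

PROOF. Suppose the shape consists of $m$ letters P (cf. [9]). In a plan with at most one fractional period per subplan, each level is an anchor level plus or minus a sum of at most $n$ terms from $\{\alpha_2,\dots,\alpha_m\}$. There are $O(Bn^{m-1})$ such numbers, and we restrict (2) to them.

For the shape V we use a lattice argument (cf. [15]). Partition the domain of each $h_i$ into intervals on which it is linear, numbered from left to right. Redefine the pattern of a plan as the vector of the numbers of the intervals it visits. For a fixed pattern the problem is convex.

By (6), replacing the level sequences of two plans by their pointwise minimum and maximum does not increase their total cost. Hence each feasible final level $X$ has a pointwise least optimal plan, and this plan is nondecreasing in $X$. Its pattern is the unique optimal pattern with the smallest sum of entries. As $X$ increases, every change of pattern raises this sum, so at most $B+1$ patterns occur at each stage. The algorithm of Proposition 4 now applies, with the sum of entries in place of both $w$ and $\sigma$, and with at most $B$ extensions of each pattern. Q.E.D.

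## 5. Summary

Propositions 1, 2, 6 and 7 establish all entries of Table 1. With equal production costs and convex storage costs, one region of economies of scale can be combined with arbitrary convex costs on both sides of it, and the problem remains polynomially solvable. A second such region makes the problem *NP*-hard, unless all convex ranges are single points. This hardness persists when all costs are constant over time.

The storage costs in Proposition 2(b) are neither monotone nor concave. We have not determined the complexity of the shapes PV, VP and VV with equal production costs when the storage costs are restricted to be concave, or to be nondecreasing.
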